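# Sharp Causal Bounds in Time Series Models Are Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what observational data can reveal about an unidentifiable causal effect in a time series graph with latent confounders. For discrete variables on a finite graph, the values of the effect that are consistent with the data form a computable finite union of intervals. For time series graphs, a segment of bounded size is known to decide whether an effect is identifiable. We show that no such reduction exists for bounding the effect. Consider the instrumental variable graph repeated in time, with confounding only within a time step and between adjacent ones, and let the data be a stationary finite-state Markov chain with rational probabilities. The set of consistent values can be any effectively closed subset of $(0,1)$, and for such data no time series graph produces any other subset of $(0,1)$. Consequently, no algorithm can approximate the sharp bounds, and it is undecidable whether the data are compatible with the graph or determine the effect. These conclusions also hold under time-invariant dynamics. With a larger time lag and periodic data, the bounds remain uncomputable for binary variables with a strictly positive distribution.

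## 1 Introduction

Many causal questions concern a system that is measured again and again, such as a patient in a mobile health trial, a market, or the climate. These systems are commonly described by periodic causal graphs, in which one pattern of direct effects and latent confounding repeats at every time step. Since such a graph is infinite, each tool of causal inference raises the question of whether it can be run on a finite part of the graph. For two basic tools the answer is yes. Gerhardus et al. (2023) reduce separation queries to finite graphs. Jahn, Karnik and Schulman (2025) show that identifiability of an effect can be decided after extending the query by a number of time steps that depends only on the width and latency of the graph.

When an effect is unidentifiable, the data still confine it to an *identified set*, whose extreme points are the *sharp bounds* (Manski, 1990). The best-known example is the instrumental variable graph $Z\to X\to Y$ with confounding between $X$ and $Y$. There, linear programming gives both the sharp bounds and a test of the graph (Pearl, 1995; Balke and Pearl, 1997). For arbitrary finite graphs with discrete variables, polynomial programming does the same (Rosset et al., 2018; Zhang et al., 2022; Duarte et al., 2024). The calculation can be expensive (Boushehrian et al., 2026), but it is always possible. For time series, Alvarez and Ferrando (2026) obtain sharp bounds when fresh confounders are drawn at each step. In the closely related setting of Bell experiments on a translation-invariant line, Wang, Singh and Navascués (2017) show that the classically attainable distributions of a fixed window form a polytope. For confounding that links different time steps, two problems remain:

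1. Observations far from the treatment and the outcome can tighten the bounds, because they constrain the same latent process (see Section 3 for an example). How long must a segment be before its bounds are close to the sharp ones?

2. Even if no segment is long enough, the limit might be accessible by other means when the data have a finite description, such as a transition matrix. Which sets can arise as the limit, and can they be computed?

We settle both problems with the following characterization. A set of reals is *effectively closed* if some program lists open intervals with rational endpoints whose union is the complement of the set.

**Theorem 1.** *Consider discrete time series whose observed distribution is a stationary Markov chain with rational probabilities.*

1. *In every periodic causal graph, the identified set of every interventional probability is effectively closed.*
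2. *Every effectively closed set $K\subseteq(0,1)$ is the identified set of $P(Y_0=1\mid \operatorname{do} X_0=\star)$, for some such chain on the graph $\mathcal I_1$ of Figure 1 and some treatment value $\star$. This remains true if the dynamics are assumed to be time-invariant.*

```
  Z_0                 Z_1                 Z_2
   |                   |                   |
   v                   v                   v
[ X_0 -> Y_0 ] <--> [ X_1 -> Y_1 ] <--> [ X_2 -> Y_2 ] <--> ...
```

*Figure 1: The graph $\mathcal I_1$, of width 3 and latency 1. Two variables are confounded if they lie in the same bracket or in adjacent brackets.*

Section 2 contains the formal definitions. By Theorem 1, an identified set can be a Cantor set, or a nonempty set that contains no computable number. The segment length needed to approximate the sharp bounds has no computable upper bound. In Section 3 we derive these consequences and show that uncomputability persists for binary variables under positivity.

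The closest negative results we know concern other settings. They treat translation-invariant distributions in two dimensions (Wang and Navascués, 2017), conditional independence in pairs of Bayesian networks (Li, 2024), and the consistency of generalized probabilistic theories (Massar, 2026). The form of Theorem 1 is inspired by the characterization of entropies of multidimensional shifts due to Hochman and Meyerovitch (2010). Our proofs borrow the history tape of Bennett (1973), secret-sharing ideas from zero-knowledge protocols (Ben-Or et al., 1988; Kilian, 1988), and the parity argument behind the inequality of Clauser et al. (1969).

## 2 Preliminaries

We use the graphs of Jahn et al. (2025). Time ranges over $\mathbb N=\{0,1,\dots\}$, and all observed variables have finite ranges that do not depend on time. Noise variables may have arbitrary ranges.

**Definition 2 (periodic causal graph).** A periodic causal graph $\mathcal G$ of width $w$ is an acyclic directed mixed graph with a *layer* of $w$ vertices at each time. Its edges are invariant under time shifts, and no directed edge points backwards in time. It has latency $L$ if no edge spans more than $L$ time steps. We write $\mathcal G[0,n]$ for the subgraph induced by layers $0,\dots,n$.

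**Definition 3 (model).** A model on $\mathcal G$ consists of equations $V=f_V(\operatorname{Pa}(V),\varepsilon_V)$, one for each vertex. The noise variables of two disjoint vertex sets are independent whenever no bidirected edge joins the two sets. The functions and noise distributions may vary with time. A model with observed distribution $P$ is a *model of $P$*. The random function $f_V(\cdot,\varepsilon_V)$ is the *response function* of $V$.

**Definition 4 (identified set).** Fix a query $P(\mathbf Y=\mathbf y\mid\operatorname{do}\mathbf X=\mathbf x)$ for finite vertex sets $\mathbf X,\mathbf Y$. Its identified set $\Theta(P)$ is the set of its values over all models of $P$. We call $P$ *compatible* with $\mathcal G$ if $\Theta(P)\ne\emptyset$. If $\mathcal G[0,n]$ contains the query, then $\Theta_n(P)$ is the identified set defined from $\mathcal G[0,n]$ and the marginal of $P$ on that segment.

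**Definition 5 (rational chain).** A distribution $P$ is a rational chain of block length $N$ if its consecutive blocks of $N$ layers form a stationary Markov chain with rational initial and transition probabilities. The block length is $1$ unless stated otherwise.

**Definition 6 (instrumental series).** For $1\le L\le\infty$, the graph $\mathcal I_L$ has directed edges $Z_t\to X_t\to Y_t$. It has a bidirected edge between any two distinct vertices among $X_s,Y_s,X_t,Y_t$ whenever $|s-t|\le L$. The outcome $Y_t$ is binary. We denote the response functions of $X_t$ and $Y_t$ by $\xi_t$ and $\eta_t$, and put
$$\theta_t=P(Y_t=1\mid\operatorname{do}X_t=\star)=\Pr(\eta_t(\star)=1).$$
A model is *time-invariant* if the $Z_t$ are i.i.d. and $(\xi_t,\eta_t)$ is a fixed function of $(U_{t-1},U_t)$, where $U_{-1},U_0,\dots$ are i.i.d. and independent of the instruments.

Time-invariant models are models on $\mathcal I_1$, which in turn are models on every $\mathcal I_L$. On these graphs, $\Theta(P)$ always refers to $\theta_0$.

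A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. Such numbers need not be computable. We use the standard facts that non-halting is $\Pi^0_1$-complete and that deciding whether a program prints infinitely many outputs is $\Pi^0_2$-complete (Soare, 1987). We also need the following consequence of quantifier elimination.

**Lemma 7 (Tarski, 1951).** *Suppose a compact subset of $\mathbb R^k$ is given by finitely many polynomial equations and inequalities with rational coefficients. Its image under a rational linear function is a finite union of closed intervals with algebraic endpoints, and these intervals can be computed.*

## 3 Results

The effect $\theta_0$ is unidentifiable in $\mathcal I_L$, since $X_0$ and $Y_0$ already form a hedge. Its bounds, however, depend on more than layer $0$. Suppose that all variables are binary, that $\star=1$, and that the instruments are fair coins. If $(X_0,Y_0)$ is uniform and independent of $Z_0$, then $\Theta_0(P)=[1/4,3/4]$. Now suppose we also observe that $X_1=X_0\oplus Z_0$ always holds. Since $Z_0$ cannot influence $X_1$, we get $\xi_0(0)\ne\xi_0(1)$ almost surely. Hence
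$$\theta_0=\sum_{z} P(X_0=1,Y_0=1\mid Z_0=z)=1/2.$$

Our first statement says that longer and longer segments capture all such information in the limit. The second says that this is essentially the only restriction on identified sets.

**Proposition 8.** *Let $\mathcal G$ be a periodic causal graph, let $P$ be a rational chain of any block length, and fix a query. Each $\Theta_n(P)$ is a finite union of closed intervals with algebraic endpoints, which can be computed from $\mathcal G$, $P$, the query and $n$. These sets decrease with $n$, and $\Theta(P)=\bigcap_n\Theta_n(P)$. In particular, $\Theta(P)$ is effectively closed.*

**Proposition 9.** *Given an integer $m\ge2$ and a program describing an effectively closed set $K\subseteq[1/m,1-1/m]$, one can compute finite ranges for $Z_t$ and $X_t$, and a rational chain $P$, such that for all $t$:*

1. *every model of $P$ on $\mathcal I_\infty$ has $\theta_t$ in the convex hull of $K$;*
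2. *every model of $P$ on $\mathcal I_1$ has $\theta_t\in K$;*
3. *for each $\theta\in K$, some time-invariant model of $P$ has $\theta_t=\theta$.*

The two propositions give the two parts of Theorem 1. For nonempty $K$, the sharp bounds of the constructed chain are $\min K$ and $\max K$ for every class of models between the time-invariant ones and all models on $\mathcal I_\infty$.

Some restriction at the endpoints $0$ and $1$ is necessary. If $0\in\Theta(P)$, then the event $\{X_0=\star,\,Y_0=1\}$ has probability zero. Multiplying $\eta_0(\star)$ by an independent coin then leaves the data unchanged, so $\Theta(P)$ is an interval.

Proposition 8 suggests an algorithm: compute $\Theta_n(P)$ for increasing $n$. It gives valid bounds at every stage, eventually refutes every incompatible chain, and approximates a uniquely determined effect to any desired accuracy. The next statement shows that no algorithm can supply the missing stopping rule.

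**Corollary 10.** *The following hold for rational chains on $\mathcal I_1$.*

1. *There is a compatible chain for which every model has an uncomputable effect $\theta_0$. In particular, both sharp bounds are uncomputable.*
2. *No algorithm approximates $\max\Theta(P)$ within $0.2$ for all compatible $P$. No computable function $C$ satisfies $\max\Theta_{C(P)}(P)\le\max\Theta(P)+0.4$ for all compatible $P$.*
3. *Deciding whether $P$ is compatible is $\Pi^0_1$-complete. Deciding whether $\Theta(P)$ is a single point is $\Pi^0_2$-complete.*

*The uncomputability and hardness claims also hold when $\Theta(P)$ is defined using only time-invariant models.*

The chains in Proposition 9 have large ranges and many zero probabilities. Neither feature is needed for uncomputability.

**Theorem 11.** *Let $\gamma\in(0,1/4)$ be upper semicomputable. There is a rational chain $P$ of some block length $N$, with binary $Z_t,X_t,Y_t$, in which every finite sequence of observations has positive probability and*
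$$\Theta(P)=[\,1/2-\gamma,\;1/2+\gamma\,]$$
*on $\mathcal I_L$ for every $2N\le L\le\infty$. Here $\star=1$.*

## 4 Proofs

### 4.1 Passing to the limit to show Proposition 8

Each response function ranges over a finite set. The response functions inherit the independences of Definition 3, and their joint law determines both the observed distribution and the query. Conversely, every law on response functions with these independences defines a model, by taking the response functions as noise variables.

Let $\mathcal M_n$ be the set of such laws on $\mathcal G[0,n]$ that reproduce the marginal of $P$. Independence is expressed by quadratic equations, and agreement with $P$ by rational linear equations. Thus $\mathcal M_n$ is compact, and the query is a linear function on it. Lemma 7 gives the first claim.

The segment $\mathcal G[0,n]$ contains all parents of its vertices. Marginalization therefore maps $\mathcal M_{n+1}$ continuously into $\mathcal M_n$ and preserves the query. The same applies to full models, so $\Theta(P)\subseteq\Theta_{n+1}(P)\subseteq\Theta_n(P)$.

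Suppose that $\theta$ lies in every $\Theta_n(P)$. The subsets of the $\mathcal M_n$ on which the query equals $\theta$ form an inverse system of nonempty compact sets, so they contain a consistent sequence of laws. Kolmogorov's extension theorem gives a law on all response functions. It has the required independences, because these can be checked on finite subsets. Hence $\theta\in\Theta(P)$.

Finally, list all rational open intervals that miss some $\Theta_n(P)$. Their union is the complement of $\Theta(P)$. ∎

### 4.2 Hiding a computation to show Proposition 9

The proof rests on the following idea. We describe $K$ by infinitely many linear inequalities on the law of two hidden bits, and let a Turing machine list them. Configurations of the machine are words that may be written along the time axis inside the confounder. The data will force linear relations between the probabilities of consecutive configurations, so that the slack of each inequality is a positive multiple of the probability of some word. All the inequalities then hold because probabilities are nonnegative. The main work is to enforce these relations without revealing the probabilities themselves.

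Until the proof of Proposition 9 itself, $K$ may be any effectively closed subset of $[0,1]$. Every construction is computable from the program that lists the intervals covering its complement.

**Inequalities.** Put $J=\{0,1\}^2$. Let $M\subseteq\mathbb Z^J$ consist of the following functions of $(y,y')\in J$, each multiplied by a positive integer to clear denominators:

- $y-y'$ and $y'-y$;
- $(y-p)(y'-q)$, for each listed interval $(p,q)$;
- $y-p$, for each rational $p\in[0,1]$ such that finitely many listed intervals cover $[0,p]$;
- $q-y$, for each rational $q\in[0,1]$ such that finitely many listed intervals cover $[q,1]$.

The set $M$ is computably enumerable. Call a probability vector $\nu$ on $J$ *admissible* if $\langle\mu,\nu\rangle\ge0$ for all $\mu\in M$.

**Lemma 12.** *For $\theta\in K$, the law $\nu_\theta$ of two independent bits of mean $\theta$ is admissible. Conversely, under an admissible law both bits have the same mean $\theta$, which lies in the convex hull of $K$. If the bits are also independent, then $\theta\in K$.*

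*Proof.* The first claim holds because a point of $K$ lies in no listed interval. For the converse, the first family of inequalities makes the means equal. By compactness, the last two families include all rationals $p,q\in[0,1]$ with $p<\min K$ and $q>\max K$. If $K$ is empty, they include $p=1$ and $q=0$, and no law is admissible. For independent bits, the second family gives $(\theta-p)(\theta-q)\ge0$, so $\theta$ lies in no listed interval. ∎

**Words.** Fix a deterministic Turing machine that lists $M$. It starts on a blank one-sided tape, never halts and never leaves the tape. Attach to each instruction $\iota$ an increment $d_\iota\in\mathbb Z^J$, which is zero or plus or minus a unit vector. Let $\mu_n$ be the sum of the increments in the first $n-1$ steps.

We program the machine as follows. Whenever it finds a new element of $M$, it moves the running sum from the previous element (initially $0$) to the new one, making all positive increments before all negative ones. Every element of $M$ is then some $\mu_n$, and every $\mu_n$ is coordinatewise at least some element of $M\cup\{0\}$. Therefore
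$$\nu\text{ is admissible}\iff\langle\mu_n,\nu\rangle\ge0\text{ for all }n\ge1.\tag{1}$$

A *record* is a word of some length $n\ge1$ with two tracks. The first track holds $n$ tape symbols, exactly one of which also carries the head and a machine state. The second holds a special start symbol followed by $n-1$ instructions. The last letter, and no other, carries an end mark. A record need not arise in the actual computation.

Let $\iota(c)$ be the instruction that applies to a record $c$. The *successor* $c'$ is obtained by appending a blank cell, executing $\iota(c)$, appending $\iota(c)$ to the second track and moving the end mark. It is undefined if the head would leave the tape. An instruction specifies the old and new state, the old and new symbol, and the move. The step can thus be undone, so $c\mapsto c'$ is injective.

Let $c_1$ be the initial record, of length one, and let $c_{n+1}=c_n'$. We call $c_1,c_2,\dots$ the *run*. By injectivity, $c'$ belongs to the run if and only if $c$ does.

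We use five *registers* $r\in J\cup\{\#\}$. The *painted record* $c^r$ is obtained by giving every letter of $c$ the color $(r,|c|\bmod2)$. Let $A^\iota$ be the matrix indexed by registers that equals the identity, except that $A^\iota_{\#,e}=d_\iota(e)$ for $e\in J$. Put $\delta=1/20$ and $\nu(\#)=0$. Consider the following equations, with one unknown $F(v)$ for each painted record $v$:
$$F(c_1^r)=\delta\,\nu(r),\qquad F\big((c')^r\big)=\delta^{2|c|+1}\sum_{r'}A^{\iota(c)}_{r,r'}\,F(c^{r'}).\tag{2}$$
Here $r$ ranges over all registers, and $c$ over all records that have a successor.

**Lemma 13.** *System (2) has a nonnegative solution if and only if $\nu$ is admissible. In that case, it has one that vanishes outside the run and satisfies $F(c_n^r)\le n\delta^{n^2}$.*

*Proof.* By induction, the equations along the run are equivalent to
$$F(c_n^e)=\delta^{n^2}\nu(e)\quad(e\in J),\qquad F(c_n^\#)=\delta^{n^2}\langle\mu_n,\nu\rangle .$$
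The remaining equations involve only records outside the run, and are satisfied by zero. Now apply (1) and $\langle\mu_n,\nu\rangle\le n-1$. ∎

**Tests.** Our main technical step replaces the infinite system (2) by finitely many local functions.

**Definition 14 (silent process).** Let $B$ be a finite set, and let $\Phi$ be a finite set of functions $B\times\{0,1\}\times B\to[-1,1]\cap\mathbb Q$, called *tests*. A process with values $b_t\in B$ for $t\ge-1$ and $a_t\in\{0,1\}$ for $t\ge0$ is *silent* if
$$\mathbb E\prod_{t\in S}\varphi_t(b_{t-1},a_t,b_t)=0\tag{3}$$
for every finite nonempty $S\subseteq\mathbb N$ and all choices of $\varphi_t\in\Phi$.

**Lemma 15.** *One can compute $B$, $\Phi$ and a map $y:B\to\{0,1\}$ with the following properties, where $y_t=y(b_t)$.*

*(a) In every silent process, the law of $(y_t,y_{t+1})$ is admissible for all $t\ge0$.*

*(b) For each $\theta\in K$, there is a silent process with $\mathbb Ey_t=\theta$ of the form $b_t=b(U_t)$ and $a_t=a(U_{t-1},U_t)$, with the $U_t$ i.i.d. In this process, (3) holds even conditionally on $(y_t)_{t\notin S}$.*

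*Proof.* Pad each record $c$ on the right with a new symbol $\square$, so that $c\square$ and $c'$ have equal length. Fix an instruction $\iota$ and a parity $p$, and consider the pairs $(c\square,c')$ with $\iota(c)=\iota$ and $|c|\equiv p \pmod 2$. Read letter by letter in parallel, these pairs form a regular language. Indeed, being a record is a regular condition, and the two words differ only near the head and in the last two positions.

For each triple $(\iota,p,r)$, take a separate nondeterministic finite automaton for this language. We may assume that it has one initial state without incoming edges and one accepting state without outgoing edges, and that each edge lies on an accepting path. For each register $r$, take one further automaton consisting of a path of two edges. Merge the initial and accepting states of all these automata into one state $\circ$. An *excursion* is a walk from $\circ$ to $\circ$ that does not visit $\circ$ in between. Each excursion stays within one automaton.

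Let $B$ be the set of triples $b=(h,y,s)$. Here $h$ is a painted letter or an uncolored symbol $\bot$, the entry $y$ is a bit, and $s$ assigns a sign $\pm1$ to every state, with $s(\circ)=1$. Each edge from a state $q$ to a state $q'$ gives one test,
$$\varphi(b,a,b')=s(q)\,s'(q')\,\psi(b,a,b'),\qquad b'=(h',y',s'),$$
where $\psi$ does not depend on the signs and is defined as follows.

Suppose that the edge belongs to automaton $(\iota,p,r)$ and reads the pair of letters $(\ell,\ell')$. Write $\ell^{r'}$ for $\ell$ with color $(r',p)$, and $\hat\ell$ for $\ell'$ with color $(r,1-p)$. If the edge leaves $\circ$, put
$$\psi=\mathbf 1[h'=\hat\ell]-\delta\sum_{r'}A^\iota_{r,r'}\,\mathbf 1[h'=\ell^{r'}].$$
Otherwise, put
$$\psi=\mathbf 1[h\text{ has color }(r,1-p)]\cdot a\,\mathbf 1[h'=\hat\ell]+\delta^2\sum_{r'}\mathbf 1[h\text{ has color }(r',p)]\cdot a\,\mathbf 1[h'=\ell^{r'}],$$
where the factor $a\,\mathbf 1[h'=\ell^{r'}]$ is replaced by $1$ when $\ell=\square$. On the two-edge path for register $r$, put $\psi=1$ on the first edge, and
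$$\psi=\mathbf 1[h=c_1^r]-\delta\,\mathbf 1[(y,y')=r]$$
on the second. All tests take rational values in $[-1,1]$.

For a painted record $v$ of length $n$, let $I_t(v)$ be the indicator of the event
$$h_t\cdots h_{t+n-1}=v\quad\text{and}\quad a_{t+1}=\dots=a_{t+n-1}=1.$$
Apply the tests of an excursion at consecutive times, starting at $t$. Each sign other than those at $\circ$ occurs twice and cancels. For a two-edge path, the product of the tests is
$$I_t(c_1^r)-\delta\,\mathbf 1[(y_t,y_{t+1})=r].\tag{4}$$
For an excursion that reads $(c\square,c')$, the first factor vanishes unless $h_t$ is the first letter of $(c')^r$ or of some $c^{r'}$. These words have distinct colors, and each later factor continues the color of the preceding letter. There are $|c|$ later factors, so the product is
$$I_t\big((c')^r\big)-\delta^{2|c|+1}\sum_{r'}A^{\iota(c)}_{r,r'}\,I_t(c^{r'}).\tag{5}$$

In a silent process, (4) and (5) have mean zero. Hence $F(v)=\mathbb EI_t(v)$ is a nonnegative solution of (2), with $\nu$ the law of $(y_t,y_{t+1})$. Lemma 13 gives (a).

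For (b), let $F$ be the solution of Lemma 13 for $\nu_\theta$. Take $U_t=(W_t,y_t,s_t)$ with independent components. The bit $y_t$ has mean $\theta$, and the signs $s_t(q)$ for $q\ne\circ$ are independent and uniform. For each painted record $v$ and each $1\le i\le|v|$, let
$$\Pr\big(W_t=(v,i)\big)=F(v)^{1/|v|},$$
and let $W_t=\bot$ with the remaining probability. This is possible because the assigned probabilities sum to at most
$$\sum_{n\ge1}5n\,(n\delta^{n^2})^{1/n}\le\frac{10\delta}{(1-\delta)^2}<1.$$

If $W_t=(v,i)$, let $h_t$ be the $i$-th letter of $v$, and otherwise let $h_t=\bot$. Set $a_t=1$ exactly when $W_{t-1}=(v,i-1)$ and $W_t=(v,i)$ for some $v$ and $i$. If $I_t(v)=1$, then $W_t,\dots,W_{t+|v|-1}$ are consecutive positions of a single painted record. The start symbol and end mark force this record to be $v$. Thus $I_t(v)=1$ if and only if $W_{t+i-1}=(v,i)$ for all $i$, and so $\mathbb EI_t(v)=F(v)$.

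Now choose an edge for each $t\in S$, and average the product in (3) over the signs. The result is zero unless, for every $t\ge-1$, the end of the edge at time $t$ equals the start of the edge at time $t+1$. Here a missing edge is regarded as starting and ending at $\circ$.

In the remaining case, $S$ splits into intervals that each carry an excursion. By (4) and (5), the product over such an interval depends only on the $U_t$ in that interval, and by (2) it has mean zero. These products are therefore independent of each other and of $(y_t)_{t\notin S}$. This proves (b). ∎

**Views.** We next arrange for the tests to be checked by an observer who may ask only one question at each time.

Identify $B$ with a cyclic group, and let $H$ be a common denominator of all test values. A *hidden state* is a tuple
$$\sigma=(\lambda_1,\lambda_2,\lambda_3,\ a,\ \rho_1,\rho_2,\rho_3,\ u)\in B^3\times\{0,1\}\times B^3\times\mathbb Z_{2H}.$$
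Put $b^-(\sigma)=\sum_i\lambda_i$ and $b^+(\sigma)=\sum_i\rho_i$. Write $y(\sigma)=y(b^+(\sigma))$ and $\varphi(\sigma)=\varphi(b^-(\sigma),a,b^+(\sigma))$.

A *view* is one of the following functions of $\sigma$. The six *share views* are the coordinates $\lambda_i$ and $\rho_i$. For $\varphi\in\Phi$ and $j\in\mathbb Z_{2H}$, the *sign view* $g_{\varphi,j}$ equals $+1$ if $(u+j)\bmod 2H<H(1+\varphi(\sigma))$, and $-1$ otherwise. For every $\sigma$,
$$\frac1{2H}\sum_j g_{\varphi,j}(\sigma)=\varphi(\sigma).\tag{6}$$
Averaging over $u$ with $j$ fixed gives the same value.

**Definition 16 (conforming process).** For a sequence of views $(g_t)$, the *target law* of the outputs $(o_t)$ is the following. If $g_t=\rho_i$ and $g_{t+1}=\lambda_i$ for the same $i$, then $o_t=o_{t+1}$. Apart from these disjoint pairs, all outputs are independent. They are uniform on $B$ for share views and uniform on $\{\pm1\}$ for sign views. A process $(\sigma_t)_{t\ge0}$ *conforms* if $(g_t(\sigma_t))_t$ has the target law for every sequence of views.

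**Lemma 17.** *Write $y_t=y(\sigma_t)$.*

*(a) In a conforming process, $b^+(\sigma_t)=b^-(\sigma_{t+1})$ almost surely, and the law of $(y_t,y_{t+1})$ is admissible.*

*(b) For each $\theta\in K$, there is a conforming process $\sigma_t=\sigma(U_{t-1},U_t)$ with the $U_t$ i.i.d. and $\mathbb Ey_t=\theta$. If one view is chosen at each time in a set $S$, then its outputs are jointly independent of $(y_t)_{t\notin S}$.*

*Proof.* (a) The share views show that each $\rho_i$ at time $t$ equals $\lambda_i$ at time $t+1$. Put $b_t=b^+(\sigma_t)$ and $b_{-1}=b^-(\sigma_0)$. Products of sign views at distinct times have mean zero. Averaging over their offsets $j$ and using (6) gives (3), so Lemma 15(a) applies.

(b) Start from the process in Lemma 15(b). Independently for each $t$, write $b_t$ as a uniformly random sum of three shares. Use these as the $\rho_i$ at time $t$ and the $\lambda_i$ at time $t+1$. Choose each $u_t$ independently and uniformly, and include all the new randomness in the $U_t$.

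A sequence of views reads at most two shares of any $b_t$. Any two distinct shares are independent and uniform, even given the original process and the $u_t$. Hence the share outputs have the target law and are independent of the sign outputs and of all the $y_t$.

Condition on $(y_t)_{t\notin S}$ and average over the $u_t$. By Lemma 15(b), every finite nonempty product of sign outputs at times in $S$ has mean zero. So these outputs are conditionally independent and uniform. ∎

It remains to realize the views in the instrumental series. The instrument will ask a question, the treatment will point to an entry of a hidden table, and the outcome will display that entry. Since the outcome does not see the question, the table cannot depend on it.

*Proof (of Proposition 9).* Enlarge the hidden state by a nonempty set $D\subseteq\{1,\dots,m\}$. Add views $\omega_1,\dots,\omega_m$, where $\omega_i(\sigma)=y(\sigma)$ if $i\in D$, and $\omega_i(\sigma)={?}$ otherwise. In the target law, let the output of such a view be independent of all others, and equal to $0$ and to $1$ with probability $1/m$ each.

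Every $\theta\in K$ still has a conforming process. Given $y_t=e$, draw $D_t$ so that each $i$ belongs to it with probability $1/(m\Pr(y_t=e))$. This number lies in $[1/m,1]$, so a mixture of the full set and a uniform singleton achieves it. Each new output then has the prescribed distribution. The required independence follows from the last sentence of Lemma 17(b), since the $y_t$ in that process are i.i.d.

*The data.* Identify the enlarged set $\Sigma$ of hidden states with a cyclic group. The treatment values are $\star$, the pairs $(1,v)$ and $(2,v)$ for $v\in\Sigma$, and the pairs $(g,o)$ for each view $g$ and each possible output $o$. The instrument values are the questions in the following table.

| Question | View used | Answer $(X_t,Y_t)$ when the view outputs $o_t$ |
|---|---|---|
| $\mathrm{Read}(k)$, for $k\in\{1,2\}$ | $\omega_1$ (ignored) | $((k,v),1)$, with $v$ uniform in $\Sigma$ |
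| $\mathrm{Read}(g)$ | $g$ | $((g,o_t),1)$ |
| $\mathrm{Check}(g,o,v_1,v_2)$, for $g(v_1+v_2)\ne o$ | $g$ | $((g,o),0)$ if $o_t\ne o$; otherwise $((1,v_1),0)$ or $((2,v_2),0)$, with probability $1/2$ each |
| $\mathrm{Pin}(i,e)$, for $e\in\{0,1\}$ | $\omega_i$ | $((\omega_i,e),0)$ if $o_t\ne e$; otherwise $(\star,e)$ |

To sample from $P$, draw the questions $Z_t$ independently and uniformly. Draw $(o_t)$ from the target law of the views they use. Then answer according to the table, with independent randomness at each time.

This distribution is stationary and rational. Given the questions, the layers are independent except for the disjoint pairs of Definition 16. If $t$ is paired with $t+1$, then it is not paired with $t-1$, so the conditional law of $o_t$ given layers $0,\dots,t$ depends only on layer $t$. Hence $P$ is a Markov chain, and its transition matrix can be computed.

*Parts 1 and 2.* Take any model of $P$ on $\mathcal I_\infty$. The instruments are independent of all the $\xi_t$ and $\eta_t$, and every finite sequence of questions has positive probability. For any fixed questions $(z_t)$, the answers $\big(\xi_t(z_t),\eta_t(\xi_t(z_t))\big)$ therefore have the law prescribed above. In particular, almost surely every question has an answer of a form listed in its row.

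For $k$ equal to $1$, $2$ or a view, define $v_t(k)$ by $\xi_t(\mathrm{Read}(k))=(k,v_t(k))$. Then $\eta_t(k,v_t(k))=1$. Put $\sigma_t=v_t(1)+v_t(2)$.

Suppose that $g(\sigma_t)\ne v_t(g)$ for some view $g$. Then $\mathrm{Check}(g,v_t(g),v_t(1),v_t(2))$ is a question. Each of its three possible answers requires $\eta_t$ to vanish at a point where it equals $1$, which is impossible. So $v_t(g)=g(\sigma_t)$ for all $g$, and the Read questions show that $(\sigma_t)$ conforms.

Next, take any $i$ in the set $D$ of $\sigma_t$, and put $e=y_t$. Then $\eta_t(\omega_i,e)=1$, so the answer to $\mathrm{Pin}(i,e)$ must be $(\star,e)$. Therefore $\eta_t(\star)=y_t$ and $\theta_t=\mathbb Ey_t$. Lemmas 17(a) and 12 now give part 1.

The bit $y_t$ is a function of $\xi_t$, while $y_{t+1}=y(b^-(\sigma_{t+2}))$ is a function of $\xi_{t+2}$. On $\mathcal I_1$ these are independent, so Lemma 12 gives part 2.

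*Part 3.* Take the conforming process for $\theta\in K$. Draw $v_t(1)$ independently and uniformly from $\Sigma$, and set $v_t(2)=\sigma_t-v_t(1)$ and $v_t(g)=g(\sigma_t)$. Define
$$\eta_t(k,v)=\mathbf 1[v=v_t(k)],\qquad\eta_t(\star)=y_t.$$
Define $\xi_t$ as follows.

- On $\mathrm{Read}(k)$, return $(k,v_t(k))$. For $k\in\{1,2\}$, this value is uniform given $\sigma_t$.
- On $\mathrm{Pin}(i,e)$, return $(\omega_i,e)$ if $\omega_i(\sigma_t)\ne e$. Otherwise return $\star$, in which case the outcome is $y_t=e$.
- On $\mathrm{Check}(g,o,v_1,v_2)$, return $(g,o)$ if $g(\sigma_t)\ne o$. Otherwise return $(k,v_k)$, for a uniformly chosen $k\in\{1,2\}$ with $v_t(k)\ne v_k$.

In the very last case we have $\sigma_t\ne v_1+v_2$. Given $\sigma_t$, the events $v_t(1)=v_1$ and $v_t(2)=v_2$ are then disjoint and equally likely. So a valid $k$ exists, and each $k$ is chosen with probability $1/2$.

The model thus answers exactly as in the table, with $o_t$ the value of the relevant view at $\sigma_t$. Its observed distribution is $P$, and $\theta_t=\theta$. After the fresh random choices are included in $U_t$, it is time-invariant. ∎

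*Proof (of Corollary 10).* We apply Proposition 9 to suitable sets $K$. For the resulting chains, restricting to time-invariant models does not change the identified set.

For part 1, we use a standard diagonal construction. Start from $[1/4,3/4]$. Whenever the $k$-th program, $k\ge0$, outputs a rational on input $k+5$, delete the open interval of radius $2^{-k-4}$ around that rational. The deleted intervals have total length at most $1/4$, so the remaining effectively closed set $K$ is nonempty. Every computable real has a program that approximates it within $2^{-n}$ on input $n$, and is therefore deleted.

For part 2, given a program, let $K=\{1/2\}$ if it halts and $K=[0.01,0.99]$ otherwise. The complement of $K$ can be listed uniformly in the program. An approximation of $\max K$ within $0.2$ would decide halting. So would a computable $C$, since $\max\Theta_{C(P)}(P)$ can be computed and would be at most $0.9$ in one case and at least $0.99$ in the other.

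For part 3, Proposition 8 and compactness show that $P$ is compatible if and only if every $\Theta_n(P)$ is nonempty. Likewise, $\Theta(P)$ is a point if and only if, in addition, for every $k\ge1$ some $\Theta_n(P)$ has diameter below $1/k$. These conditions are $\Pi^0_1$ and $\Pi^0_2$, respectively.

For hardness of compatibility, let $K=\emptyset$ if a given program halts, and $K=\{1/2\}$ otherwise. For hardness of the second problem, let $K=[1/2,\,1/2+2^{-r-2}]$, where $r\le\infty$ is the number of outputs the program prints. ∎

### 4.3 Spreading a state over noisy bits to show Theorem 11

Choose rationals with $0<\gamma_0<\gamma<\gamma_1<1/4$, and put $\theta^*=(\gamma-\gamma_0)/(\gamma_1-\gamma_0)$. The set $K=[0,\theta^*]$ is effectively closed. We use the hidden states and views of Lemma 17 for this $K$, without the set $D$. Each hidden state will occupy a block of time steps. The first step of the block is the *main step*, and the other steps store the state. The *intended model* is built from the process of Lemma 17(b) for $\theta^*$, with independent fair coins as instruments.

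**The main step.** Write the result of a step as $+$ if $(X,Y)=(1,1)$, as $-$ if $(X,Y)=(1,0)$, and as $0$ if $X=0$. The *type* $\tau=(\tau(0),\tau(1))$ lists the results under the two instrument values. Since $Y$ depends on $Z$ only through $X$, the type lies in
$$\mathcal T=\{0,+\}^2\cup\{0,-\}^2.$$
We have $\eta(1)=1$ if $\tau$ contains $+$, and $\eta(1)=0$ if $\tau$ contains $-$. If $\tau=(0,0)$, then $\eta(1)$ is never observed.

For $e\in\{0,1\}$, let $Q_e$ give probability $\gamma_e$ to each of $(+,+)$ and $(-,-)$, probability $2\gamma_e$ to $(0,0)$, and probability $1/4-\gamma_e$ to each of the other four types. Under both laws, each coordinate equals $+,-,0$ with probabilities $1/4,1/4,1/2$.

Enlarge the hidden state by a *claimed type* $\hat\tau\in\mathcal T$. For $\varsigma\in\{+,-\}$, let $\chi_\varsigma$ equal $1$ at $(0,0)$ and $(\varsigma,\varsigma)$, equal $-1$ at $(0,\varsigma)$ and $(\varsigma,0)$, and vanish elsewhere. With $y=y(\sigma)$, define
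$$\psi_{z,o}(\sigma)=\frac{\mathbf 1[\hat\tau(z)\ne o]}{Q_y(\hat\tau)},\qquad \psi'_{e,\varsigma}(\sigma)=\frac{\mathbf 1[y=e]\,\chi_\varsigma(\hat\tau)}{Q_y(\hat\tau)},$$
for $z,e\in\{0,1\}$ and $o\in\{+,-,0\}$. Scale these functions into $[-1,1]$ by a positive rational. Add sign views for them as in (6), using a new coordinate in place of $u$.

In the intended model, this new coordinate is independent and uniform, and $\hat\tau_t$ is drawn from $Q_{y_t}$. The main step of block $t$ has type $\hat\tau_t$, and its $\eta(0)$ is an independent fair coin.

For each new function $\psi$, the factor $Q_y(\hat\tau)$ cancels in the conditional mean $\mathbb E\big[\psi\,\mathbf 1[\hat\tau(z)=o]\mid y\big]$. Since $\chi_\varsigma$ has zero row and column sums, none of these conditional means depends on $y$. In particular, for all indices,
$$\mathbb E\big[\psi_{z,o}\,\mathbf 1[\tau(z)=o]\big]=0,\qquad\mathbb E\big[\psi'_{e,\varsigma}\,\mathbf 1[\tau(z)=o]\big]=0.\tag{7}$$

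Condition on the process of Lemma 17(b). The pair formed by the main result and the output of any one new view then has a fixed rational law, independently over blocks. Consequently, if we observe the main result and any one view in each block, the blocks have rational laws and are independent apart from the pairs of Definition 16.

**Storing a state.** Represent $\sigma$ by the following *slots*: a uniformly random permutation $\pi$ of the set of hidden states, the pointer $p=\pi^{-1}(\sigma)$, and the table $G_g=g\circ\pi$ for each view $g$. Thus $G_g(p)=g(\sigma)$.

The law of $(\pi,G_g)$ does not depend on $\sigma$. The law of $(p,G_g)$ depends only on $g(\sigma)$. Indeed, if $g(\sigma)=g(\sigma')$, then composing $\pi$ with the transposition of $\sigma$ and $\sigma'$ turns a representation of $\sigma$ into one of $\sigma'$ with the same $p$ and $G_g$.

Write all slots in binary, and call the resulting bits $T_i$. Two bits *conflict* if one belongs to $\pi$ and the other to $p$, or if they belong to the tables of two different views. A conflict-free set of bits lies within $(\pi,G_g)$ or within $(p,G_g)$ for some $g$. Its law therefore depends on only one view of $\sigma$.

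After the main step, a block contains one *switch* step for each conflicting pair $i<j$, and two further steps for each bit $i$. Let $N$ be the total block length. In these auxiliary steps, the intended outcome $Y$ is an independent fair coin.

In an arbitrary model, we decode bits $T_i$ from the treatment response functions as follows. At the switch for $i<j$, call $\xi(0)$ a *share of $i$* and $\xi(1)$ a *share of $j$*. Let $\alpha_i,\beta_i$ be the treatment response functions of the two steps for bit $i$. The four values
$$\alpha_i(z)\oplus\beta_i(z')\oplus zz',\qquad z,z'\in\{0,1\},\tag{8}$$
sum to $1$ modulo $2$, so exactly three of them agree. Define $T_i$ as the sum modulo $2$ of their majority value and all shares of $i$.

Call bit $i$ *open* if the instruments at all its switches select its share. The open bits are conflict-free. Conversely, any conflict-free set can be opened by some setting of the switches.

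In the intended model, draw the slots as above and all shares independently and uniformly. Then draw $(\alpha_i,\beta_i)$ uniformly among the pairs that decode to the correct $T_i$. Such a pair is determined by $\alpha_i(0)$ and the position of the minority value in (8), and these are independent and uniform.

Fix all instrument values and all slots. The observed shares and the observed values of the $\alpha_i$ are independent fair coins. Given them, the remaining treatments are in bijection with the parities
$$\widetilde T_i=\alpha_i(Z)\oplus\beta_i(Z')\oplus ZZ'\oplus(\text{observed shares of }i),$$
where $Z,Z'$ are the instruments of the two steps for bit $i$. These parities are independent of the coins just mentioned and of each other. If $i$ is open, then $\widetilde T_i$ is $T_i$ flipped with probability $1/4$. Otherwise, an unobserved share makes it uniform.

Hence, given the instruments and $\sigma_t$, the auxiliary observations of block $t$ have a strictly positive rational law. This law depends on $\sigma_t$ only through one view, which is determined by the instruments at the switches.

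Let $P$ be the observed distribution of the intended model. The pairing argument in the proof of Proposition 9 shows that $P$ is a rational chain of block length $N$. The pairs $(X,Y)$ at the main steps are independent and uniform given the instruments, so every finite sequence has positive probability. Block $t$ uses only $U_{t-1}$ and $U_t$, suitably enlarged, so this is a model on $\mathcal I_{2N}$.

**Every value in the interval occurs.** In the intended model, the type at time $0$ has law $(1-\theta^*)Q_0+\theta^*Q_1$. It contains $+$ with probability $1/2-\gamma$, and equals $(0,0)$ with probability $2\gamma$. On the latter event, let $\eta_0(1)$ be an independent coin of arbitrary bias. This leaves $P$ unchanged and realizes every value in $[1/2-\gamma,1/2+\gamma]$.

**No other value occurs.** Take any model of $P$ on $\mathcal I_\infty$, and decode its bits. Condition on the instruments at the main steps and switches of finitely many blocks. For an open bit, $\widetilde T_i$ differs from $T_i$ exactly when $(Z,Z')$ hits the minority position in (8). These errors are independent, have probability $1/4$, and are independent of all treatment and outcome response functions.

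Flipping bits independently with probability $1/4$ acts invertibly on distributions. Therefore $P$ determines the joint law of the open bits and the main results, and this law agrees with that of the intended model.

Opening $(\pi,G_g)$ shows that, almost surely, the decoded $\pi$ is a permutation and $G_g=g\circ\pi$. Opening $p$ shows that it is a valid pointer. Put $\sigma_t=\pi_t(p_t)$, so that $G_g(p_t)=g(\sigma_t)$ in block $t$. Opening $(p,G_g)$ in each block, with arbitrary choices of $g$, shows that the views and main results have their intended joint law. In particular, the original coordinates of $(\sigma_t)$ conform, and $\theta=\mathbb Ey_0$ is at most $\theta^*$ by Lemmas 17(a) and 12. Averaging the new sign views as in (6) also gives (7), with $\tau$ the true type at time $0$.

The first equation in (7) has a nonnegative integrand, so it forces $\hat\tau=\tau$ almost surely. For $\kappa\in\mathcal T$, put
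$$R_e(\kappa)=\Pr(y_0=e,\ \tau=\kappa)\big/Q_e(\kappa).$$
The second equation says that $R_e$ takes equal values at the two points of each row and each column of the square $\{0,\varsigma\}^2$. The two squares share $(0,0)$, so $R_e$ is constant on $\mathcal T$, with value $\Pr(y_0=e)$.

Thus $\tau$ has law $(1-\theta)Q_0+\theta Q_1$. It contains $+$ with probability
$$1/2-\big((1-\theta)\gamma_0+\theta\gamma_1\big)\ge1/2-\gamma,$$
and contains $-$ with the same probability. Hence $1/2-\gamma\le\theta_0\le1/2+\gamma$. This proves Theorem 11. ∎

## 5 Discussion

Theorem 1 separates two questions that are both algorithmic on finite graphs. Whether a periodic graph identifies an effect is decided by a bounded segment. What a particular distribution implies about that effect cannot be computed, even at width three and latency one. Long memory in the observations is not the cause: in the chains of Proposition 9, the past and the future are independent once a single layer between them is dropped. Drifting mechanisms are not the cause either, since time-invariant models attain the entire identified set.

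Our results concern the worst case and exact probabilities. The constructions satisfy many exact equalities, and we do not show that uncomputability survives small perturbations of the transition matrix. It would be valuable to find a checkable condition on the data under which $\Theta_n(P)$ converges at a known rate. Theorem 11 shows that strict positivity alone is not such a condition when periodic data are allowed. We also do not know whether the bounds are computable for stationary binary data at latency one.

A separate question is which graphs exhibit this behavior. Our proof uses an unbounded chain of confounding, together with instruments that probe it, and the models it constructs have infinitely many latent states. Bounding the number of latent states is a substantive assumption that may restore computability. A classification of the periodic graphs that admit computable sharp bounds without such an assumption remains open.
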